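# On the Eigenvalue Decay Rates of Neural Tangent Kernels with Non-Homogeneous Activations under Arbitrary Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the eigenvalue decay rate (EDR) of the neural tangent kernel (NTK) on $\mathbb R^d$ for activations such as tanh, GELU and ELU, which do not admit the usual reduction to the sphere. For every depth and every input distribution of finite kernel trace, we show that the eigenvalues follow a power law $i^{-\beta}$ if and only if an explicit sequence of dyadic weights of the distribution does. The criterion reveals a phase transition. For Student inputs with tail index $\tau$, and an activation whose first discontinuous derivative has order $s\le\infty$, the exponent is $1+\min\{\frac{2s-1}{d},\frac{\tau-1}{d-1}\}$, with a logarithmic factor at the transition. In particular, analytic activations have polynomial spectra under heavy tails. We also derive the corresponding minimax rates.

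## 1 Introduction

Wide neural networks trained in the lazy regime behave like kernel regressors with the NTK (Jacot et al., 2018), so their learning rates are governed by the EDR of this kernel. Li et al. (2024) determined the EDR of the multilayer ReLU NTK on $\mathbb R^d$: it is $i^{-(d+1)/d}$ for every Riemann-integrable density $p(x)\le C(1+\|x\|^2)^{-(d+3)/2}$. Their argument uses the homogeneity of ReLU to transform the NTK into a dot-product kernel on a hemisphere. The tail of $p$ appears in the assumption, but it has no effect on the rate.

Most other activations in use are not homogeneous, and for them this picture raises a question. A GELU unit is analytic on inputs of moderate size, which suggests super-polynomial decay. On very large inputs, near the boundary of the hemisphere, it is almost a ReLU unit, which suggests the rate $i^{-(d+1)/d}$. Which of the two does the spectrum see?

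We show that, in general, it sees neither. For the borderline density $p(x)\propto(1+\|x\|^2)^{-(d+3)/2}$ and $d\ge2$, the GELU and tanh NTKs of every depth have EDR $i^{-(d+1)/(d-1)}$. This rate is produced by the $(d-1)$-dimensional sphere at infinity, and it changes continuously with the tail index. We obtain it from a criterion that applies to arbitrary input distributions.

### 1.1 Related works

**The EDR of NTKs.** Bietti and Bach (2021) determined the EDR of deep ReLU NTKs on $\mathbb S^d$. Holzmüller and Schölpple (2026) treated activations that are smooth away from the origin. For networks with biases they obtained the exponent $1+(2s-1)/d$, and super-polynomial decay when $s=\infty$. These results concern the sphere, where all inputs have the same norm. Off the sphere, Velikanov and Yarotsky (2021) and Li et al. (2024) considered homogeneous activations, and Takhanov (2026) studied the worst-case decay over all distributions on a compact set. Wu and Long (2022) showed that smooth activations with large inner weights behave like non-smooth ones on the sphere, a mechanism related to ours.

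**Spectra with respect to general measures.** Bounding eigenvalues by piecewise polynomial approximation on adaptive dyadic partitions is due to Birman and Solomyak (1967), and we use their method for the upper bound. For finitely smooth problems and compactly supported measures, related descriptions were given by Lifshits et al. (2006) and Kesseböhmer and Niemann (2022). Our criterion is modeled on that of Luecking (1987), who characterized Schatten class Toeplitz operators by the masses of Whitney cells. The Hermite expansion in our lower bound was introduced for neural kernels by Daniely et al. (2016).

**The high-dimensional setting.** Wortsman and Loureiro (2025) and Paquette et al. (2026) studied power laws that a kernel inherits from the covariance spectrum of high-dimensional data. Here the dimension is fixed, and the power law comes from the tail of the inputs.

### 1.2 Our contributions

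Our main contribution is a necessary and sufficient condition for a given power-law EDR (Theorem 3). It covers the common activations at all depths, and the input distribution may be unbounded, singular or discrete. From it we derive the phase transition in the tail index (Theorem 5), the effect of dependence between the coordinates (Proposition 7), and minimax rates (Proposition 8). To our knowledge, these are the first two-sided rates for NTKs with non-homogeneous activations under heavy-tailed inputs.

The proof has two ingredients. The first is a regularity estimate for the deep feature map that is uniform up to infinity. The second is a lower bound on the log-determinant, obtained by separating Hermite degrees, which needs no regularity of the distribution.

### 1.3 Notations

We write $\tilde x=(x,1)$ and $\langle x\rangle=(1+\|x\|^2)^{1/2}$. The norm of a random variable is its $L^2$ norm. Constants $c,C>0$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For kernels or operators, $A\succeq B$ means that $A-B$ is positive semi-definite. Finite sequences are extended by zeros.

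## 2 Analysis of Eigenvalue Decay Rate

### 2.1 The kernel and the integral operator

Let $\sigma$ be the activation and $\phi=\sigma'$. We assume the following throughout.

**Condition 1.** The function $\sigma$ is continuous. Apart from finitely many points, called kinks, it is $C^\infty$, and it has one-sided limits of all derivatives at the kinks. Moreover:

- (a) $|\sigma^{(k)}(y)|\le C_k\langle y\rangle^{-k-1}$ away from the kinks, for all $k\ge2$.
- (b) $\sigma(y)>\sigma(-y)$ for $y>0$.
- (c) With $a_\pm=\phi(\pm\infty)$, either $a_+>|a_-|$ (the *rectifying* case), or $a_\pm=0$ and $\sigma(+\infty)>\sigma(-\infty)$ (the *saturating* case).

We set $\kappa=2$ in the rectifying case and $\kappa=1$ in the saturating case. Let $s\ge1$ be the least order for which $\sigma^{(s)}$ has a jump, with $s=\infty$ if there is none.

| | $s=1$ | $s=2$ | $s=\infty$ |
|---|---|---|---|
| Rectifying | ReLU, leaky ReLU, SELU | ELU | GELU, SiLU, softplus |
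| Saturating | hard tanh, ReLU6 | softsign | tanh, erf, logistic |

Fix the number $L\ge1$ of hidden layers and a bias scale $b\ge0$. Put $\Sigma_0(x,x')=\tilde x\cdot\tilde x'$. For $l\ge1$, let $g_l$ be a centered Gaussian field with covariance $\Sigma_{l-1}$, and put
$$\Sigma_l(x,x')=\mathbb E\,\sigma(g_l(x))\sigma(g_l(x'))+b^2,\qquad \dot\Sigma_l(x,x')=\mathbb E\,\phi(g_l(x))\phi(g_l(x')).$$
The NTK is
$$K=1+\sum_{r=0}^L\Sigma_r\prod_{l=r+1}^L\dot\Sigma_l. \tag{1}$$
The choice $\sigma=\sqrt2\,\mathrm{ReLU}$, $b=0$ gives the kernel of Li et al. (2024).

Lemma 9 shows that $K(x,x)\asymp\langle x\rangle^\kappa$. We therefore always let $\mu$ be a Borel probability measure on $\mathbb R^d$ with
$$\int\langle x\rangle^\kappa\,d\mu<\infty. \tag{2}$$
This is exactly the condition for the integral operator $T$ of $K$ on $L^2(\mu)$ to be trace-class. Its eigenvalues are denoted by $\lambda_1\ge\lambda_2\ge\cdots$.

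### 2.2 Cells and weights

We cover $\mathbb R^d$ by $2d+1$ charts. The *central chart* is $[-1,1]^d$, where we put $z=x$ and $t=1$. The *outer charts* are the sets $\{\pm x_k=\|x\|_\infty\ge1\}$, where we put
$$t=1/|x_k|,\qquad u=(tx_i)_{i\ne k},\qquad z=(u,t)\in[-1,1]^{d-1}\times(0,1].$$
In every chart, $t\tilde x$ is a signed permutation of $(1,z)$. Also $1\le t\langle x\rangle\le\sqrt{d+1}$ and $dx=t^{-d-1}dz$.

A *cube* of level $j\ge0$ is a dyadic cube of side $2^{-j}$ in the variable $z$, regarded as a subset of $\mathbb R^d$. Common faces are assigned so that the levels form nested partitions of $\mathbb R^d$.

In an outer chart, a cube of the form $I\times(0,\delta]$ is a *tail cube*. It is a narrow cone of aperture about $\delta$ that starts at radius about $1/\delta$. A cube of the form $I\times[\ell,2\ell]$ is a *cell*. The level-zero cubes of the central chart are also called cells. The cells partition $\mathbb R^d$, and every cube other than a tail cube lies in a cell.

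For a cube $q$ of side $\delta$ and an integer $m\ge1$, define
$$w^{(m)}(q)=\delta^{2m-1}\int_q\langle x\rangle^{2m}\,d\mu(x).$$
The *weights* of $\mu$ are:

- (W1) $w^{(1)}(Q)$ for every cell $Q$;
- (W2) if $s<\infty$, also $w^{(s)}(q)$ for every cube $q$ strictly contained in a cell;
- (W3) if $\sigma$ is rectifying, also $w^{(1)}(q)$ for every tail cube $q$.

For a cube of side $h\ell$ in a cell of side $\ell$, we have
$$w^{(m)}(q)\asymp\ell^{-1}h^{2m-1}\mu(q). \tag{3}$$
By (2) the weights are summable. We list them as $w_1\ge w_2\ge\cdots$.

### 2.3 Eigenvalues under an arbitrary distribution

**Theorem 2.** Let $\eta\in(0,1)$ and $\Phi(v)=\min(v,v^\eta)$. There is $C=C(\sigma,L,b,d,\eta)$ such that, for all $\mu$ satisfying (2) and all $\varepsilon>0$,
$$\sum_i\min(1,\lambda_i/\varepsilon)\le C+C\sum_i\Phi(w_i/\varepsilon), \tag{4}$$
$$\sum_i\min(1,w_i/\varepsilon)\le C+C\sum_i\log(1+\lambda_i/\varepsilon). \tag{5}$$

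These inequalities give our main result. Both theorems are proved in Section 4.

**Theorem 3.** Let $r_i=i^{-\beta}\log^p(i+1)$ with $\beta>1$ and $p\in\mathbb R$. For every $\mu$ satisfying (2),
$$\lambda_i=O(r_i)\iff w_i=O(r_i),\qquad\qquad \lambda_i\asymp r_i\iff w_i\asymp r_i .$$

**Remark 4.** The weights depend on the network only through $s$ and $\kappa$. Hence, for any input distribution, a power-law EDR is the same at all depths and for all activations in one entry of the table.

The cells are the Whitney cubes of the hemisphere, and each has size about one for the hyperbolic volume $dx/\langle x\rangle$. Informally, a smooth activation contributes one eigenvalue per cell, while a kink also resolves the inside of each cell.

### 2.4 EDR of NTK under heavy tails

The next two results follow from Theorem 3 by counting weights; see Appendix A.

**Theorem 5.** Let $d\ge2$ and $\tau>1$, and suppose that $\mu(\|x\|>R)\le CR^{-\tau}$. Put $\tau_*=1+(2s-1)(d-1)/d$ and
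$$r_i=\begin{cases} i^{-1-\frac{\tau-1}{d-1}}, & \tau<\tau_*,\\[2pt] \big(i/\log(i+1)\big)^{-1-\frac{2s-1}{d}}, & \tau=\tau_*,\\[2pt] i^{-1-\frac{2s-1}{d}}, & \tau>\tau_*.\end{cases}$$
Then $\lambda_i=O(r_i)$. Moreover, $\lambda_i\asymp r_i$ in each of the following cases:

- (a) $d\mu\ge c\|x\|^{-d-\tau}dx$ on the part of some non-empty open cone outside some ball.
- (b) $\tau>\tau_*$ and $\mu$ is not singular with respect to Lebesgue measure.

**Remark 6.** Case (a) includes the multivariate Student distribution with $\tau>\kappa$ degrees of freedom.

- For smooth activations $\tau_*=\infty$, so the tail always determines the rate.
- For ELU, $\tau_*=4-3/d$. The spherical rate $i^{-(d+3)/d}$ can thus fail under the density assumption of Li et al. (2024) as soon as $d\ge3$.
- For ReLU and SELU, $\tau_*<2$. The rate $i^{-(d+1)/d}$ thus holds for every non-singular distribution with a finite second moment. For ReLU, this case is also accessible through homogeneity and the theory of Birman and Solomyak.

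The rate also depends on how the tail is spread over the directions.

**Proposition 7.** Let $d\ge2$, $s=\infty$ and $\tau>\kappa$.

- (a) If the coordinates of $x$ are independent Student variables with $\tau$ degrees of freedom, then $\lambda_i\asymp i^{-1-(d\tau-1)/(d-1)}$.
- (b) Suppose that $\mu(\|x\|>R)=R^{-\tau}$ for $R\ge1$, and that $x/\|x\|$ is independent of $\|x\|$ with law $\nu$. Suppose that, for some $a>0$, $\nu(B(\omega,\delta))\asymp\delta^a$ for all $\omega\in\operatorname{supp}\nu$ and $\delta\le1$. Then $\lambda_i\asymp i^{-1-(\tau-1)/a}$.

The distribution in (a) has the same one-dimensional coordinate marginals as the multivariate Student distribution. Its exponent exceeds $1+\tau$ in every dimension, whereas the multivariate Student exponent tends to $1$ as $d$ grows.

## 3 Application: Optimal Rates under Heavy-Tailed Inputs

Let $y_k=f^*(x_k)+\xi_k$ for $k\le n$, with independent $x_k\sim\mu$ and $\xi_k\sim N(0,1)$. Write $X=(x_1,\dots,x_n)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and let $e_i$ be the orthonormal eigenfunctions of $T$. The unit ball of the interpolation space $[\mathcal H]^r$ is
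$$\mathcal B_r=\Big\{\sum_i a_i\lambda_i^{r/2}e_i:\ \sum_ia_i^2\le1\Big\}.$$
For an estimator $\hat f$, put $\mathcal R(\hat f)=\sup_{f^*\in\mathcal B_r}\mathbb E\big[\|\hat f-f^*\|^2_{L^2(\mu)}\mid X\big]$.

The infinitely wide network follows the kernel gradient flow. It starts at $\hat f=0$ and has velocity $-n^{-1}\sum_kK(\cdot,x_k)(\hat f(x_k)-y_k)$.

**Proposition 8.** Suppose that $\lambda_i\asymp i^{-\beta}$ with $\beta>1$, and let $n$ be large.

- (a) For every $r>0$ and every estimator, $\mathcal R(\hat f)\ge cn^{-r\beta/(r\beta+1)}$ with probability at least $1/2$.
- (b) Suppose also that $\mu(\|x\|>R)\le CR^{-\tau}$ with $\tau>\kappa$, that $1\le r\le2$, and that $r+1/\beta>\tau/(\tau-\kappa)$. Then the flow stopped at time $n^{\beta/(r\beta+1)}$ satisfies $\mathcal R(\hat f)\le Cn^{-r\beta/(r\beta+1)}$ with probability tending to one.

The proof, in Appendix A, is the standard one with a truncation for the unbounded kernel. For example, take the GELU or tanh NTK and multivariate Student inputs. No estimator then beats the rate $n^{-(d+\tau-2)/(2d+\tau-3)}$ on the unit ball of $\mathcal H$, although the activation is analytic.

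## 4 Proof of the Result on the Eigenvalues

### 4.1 The feature map

We have $K(x,x')=\langle F(x),F(x')\rangle$ for the Hilbert space valued map
$$F=1\oplus\bigoplus_{r=0}^L g_{r+1}\otimes\phi(g_{r+1})\otimes\cdots\otimes\phi(g_L), \tag{6}$$
where the last summand is $g_{L+1}$. The maps $g_{l+1}$ and $\sigma(g_l)\oplus b$ have the same Gram kernel, so they differ by a linear isometry.

**Lemma 9.** For $l\ge2$, we have $\|g_l(x)\|\asymp\langle x\rangle^{\kappa-1}$ and $\mathbb E\phi(g_l(x))\asymp1$. Moreover, $\|\phi(g_1(x))\|^2\asymp\langle x\rangle^{\kappa-2}$ and $K(x,x)\asymp\langle x\rangle^\kappa$.

*Proof.* Let $Z\sim N(0,1)$. By Condition 1(b), the functions
$$\mathbb E\sigma(vZ)^2,\qquad \mathbb E\phi(vZ)^2,\qquad \mathbb E\phi(vZ)=v^{-1}\mathbb E[Z\sigma(vZ)]$$
are positive and continuous for $v>0$. As $v\to\infty$, their orders are $v^2,1,1$ in the rectifying case. In the saturating case, the first two have orders $1$ and $v^{-1}$. The claims follow from $\|g_1(x)\|=\langle x\rangle$, induction on $l$, and (1). ∎

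### 4.2 The main lemma

Fix a finite integer $1\le m\le s$. Let $A$ map a unit cube $U\subset\mathbb R^d$ into a Hilbert space, and let $\alpha\in\{m-\frac12,m\}$. We define $[A]_\alpha$ as the infimum of all $B$ with the following property. For each $\zeta_0\in U$ there are vectors $A_{\mathbf k}$ of norm at most $B$ such that
$$\Big\|A(\zeta)-A(\zeta_0)-\sum_{1\le|\mathbf k|<m}A_{\mathbf k}(\zeta-\zeta_0)^{\mathbf k}\Big\|\le B\|\zeta-\zeta_0\|^\alpha\qquad(\zeta\in U).$$
By projection, the $A_{\mathbf k}$ can be taken in the closed span of the values of $A$. Clearly $[A]_{m-1/2}\le C[A]_m$. Multiplying two expansions gives
$$[A\otimes A']_\alpha\le C\big(\|A\|_\infty[A']_\alpha+[A]_\alpha\|A'\|_\infty+[A]_\alpha[A']_\alpha\big). \tag{7}$$

The next lemma expresses that a pre-activation of large variance rarely visits the region where $\phi$ varies.

**Lemma 10.** Let $\theta:U\to[1,2]$ be affine. Let $Y$ be a centered Gaussian field on $U$ with $[Y]_m\le B$ and $\|Y(\zeta)\|\ge\rho>0$. Then, with $C=C(\sigma,m,d,B)$,
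$$[\theta\sigma(Y/\theta)]_m\le C,\qquad[\phi(Y/\theta)]_{m-1/2}\le C\rho^{-1/2}.$$

*Proof.* Put $\Xi(y,\theta)=\theta\sigma(y/\theta)$ and $\Psi(y,\theta)=\phi(y/\theta)$ on $\mathbb R\times[1,2]$. Both are smooth off the lines $y=y_*\theta$, where $y_*$ runs over the kinks.

Off these lines, a derivative of $\Psi$ of positive order is a combination of terms $y^a\theta^{-k}\phi^{(n)}(y/\theta)$ with $n\ge1$ and $0\le a\le n$. By Condition 1(a), it is $O(\langle y\rangle^{-1})$. Also $\partial_y\Xi=\Psi$ and $\partial_\theta\Xi=\chi(y/\theta)$, where $\chi(y)=\sigma(y)-y\phi(y)$ and $\chi'(y)=-y\sigma''(y)$. Hence every derivative of $\Xi$ of positive order is bounded there.

Since $m\le s$, we have $\Xi\in C^{m-1}$. The derivatives of $\Psi$ of order below $m-1$ are continuous, and those of order $m-1$ have bounded jumps across the lines.

Fix $\zeta_0\ne\zeta$, and let $h=\|\zeta-\zeta_0\|$, $Y_0=Y(\zeta_0)$ and $\theta_0=\theta(\zeta_0)$. Write
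$$\Delta:=(Y(\zeta)-Y_0,\ \theta(\zeta)-\theta_0)=P(\zeta-\zeta_0)+h^mV.$$
Here $P$ is a polynomial of degree below $m$, without constant term, whose coefficients do not depend on $\zeta$. The entries of $V$ and of these coefficients are either bounded constants, or centered variables of bounded variance that are jointly Gaussian with $Y_0$. Let $W$ be one plus the sum of their absolute values, so that $|\Delta|\le ChW$.

Regression on $Y_0$ gives $\mathbb E[W^k\mid Y_0=y]\le C_k(1+|y|/\|Y_0\|)^k$. Multiplying by the density of $Y_0$, we obtain for every integrable $\omega\ge0$
$$\mathbb E[W^k\omega(Y_0)]\le C_k\,\rho^{-1}\int_{\mathbb R}\omega. \tag{8}$$

Almost surely, both $(Y_0,\theta_0)$ and $(Y_0,\theta_0)+\Delta$ lie off the lines. Expand $\Xi$ and $\Psi$ to degree $m-1$ at $(Y_0,\theta_0)$ and substitute $\Delta$. Discard the terms that contain $V$ or have degree at least $m$ in $\zeta-\zeta_0$.

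For $\Xi$, the retained non-constant coefficients are at most $CW^m$. The discarded terms and the Taylor remainder are at most $Ch^mW^m$. This proves the first claim.

For $\Psi$, the retained non-constant coefficients are at most $CW^m\langle Y_0\rangle^{-1}$, and the discarded terms are at most $Ch^mW^m\langle Y_0\rangle^{-1}$. The Taylor remainder is at most $C|\Delta|^{m-1}$ times the variation of $D^{m-1}\Psi$ along the segment between the two points. On this segment $\langle y\rangle^{-1}\le CW\langle Y_0\rangle^{-1}$. The segment crosses the line of $y_*$ only if $\langle(Y_0-y_*\theta_0)/h\rangle\le CW$. Thus the total error is at most
$$CW^{m+1}\Big(h^m\langle Y_0\rangle^{-1}+h^{m-1}\sum_{y_*}\Big\langle\frac{Y_0-y_*\theta_0}{h}\Big\rangle^{-1}\Big).$$
By (8), its second moment is at most $C\rho^{-1}h^{2m-1}$, and the coefficients have second moments at most $C\rho^{-1}$. ∎

For a cube $q$, let
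$$E(q)=\inf_P\int_q\|F-P(z)/t\|^2\,d\mu,$$
where $P$ runs over the Hilbert space valued polynomials of degree below $m$.

**Proposition 11.**

- (a) If $q$ lies in a cell, then $E(q)\le Cw^{(m)}(q)$.
- (b) If $\sigma$ is rectifying and $q$ is a tail cube, then $E(q)\le Cw^{(1)}(q)$.

*Proof.* (a) On a cell of side $\ell$, use the variable $\zeta=z/\ell$. Put $\theta=t/\ell\in[1,2]$ and $Y_l=\theta g_l$. We have $tg_1=\xi\cdot(1,z)$ for a standard Gaussian vector $\xi$, so $[Y_1]_m\le C$. Since $Y_{l+1}$ is isometric to $\theta\sigma(Y_l/\theta)\oplus b\theta$, Lemma 10 gives $[Y_l]_m\le C$ for all $l\le L+1$. Thus $[tg_l]_m\le C\ell$.

We claim that
$$[tF]_{m-1/2}\le C\ell^{1/2}. \tag{9}$$
The summand $t$ of $tF$ satisfies this bound. In the other summands of (6), attach the factor $t$ to $g_{r+1}$.

In the rectifying case, all factors are then bounded. Since $\|Y_l\|\asymp\ell^{-1}$, Lemma 10 gives $[\phi(g_l)]_{m-1/2}\le C\ell^{1/2}$, and (9) follows from (7).

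In the saturating case, Lemmas 9 and 10 show that all factors have bounded supremum norm and seminorm. Both quantities are $O(\ell^{1/2})$ for $\phi(g_1)$, and both are $O(\ell)$ for $tg_l$ with $l\ge2$. Each summand contains one of these factors, so (9) holds again.

On a subcube of side $h\ell$, (9) provides a polynomial with $\|tF-P\|^2\le C\ell h^{2m-1}$. Divide by $t^2\asymp\ell^2$ and use (3).

(b) Let $\sigma_\infty(y)=a_\pm y$ and $\phi_\infty(y)=a_\pm$ for $\pm y>0$. By Condition 1(a), $\sigma-\sigma_\infty$ is bounded and $\phi-\phi_\infty\in L^2(\mathbb R)$.

Let $q$ have side $\delta$. The map $tg_1$ has oscillation $O(\delta)$ on $q$. Since $t\sigma(g_l)=\sigma_\infty(tg_l)+O(t)$ and $\sigma_\infty$ is Lipschitz, induction gives the same for every $tg_l$.

As $\|tg_l\|\asymp1$, the angle between any two values of $g_l$ on $q$ is $O(\delta)$. Two such Gaussian variables have different signs with probability $O(\delta)$. Moreover, $\|\phi(g_l)-\phi_\infty(g_l)\|^2\le C/\|g_l\|\le C\delta$. Hence $\phi(g_l)$, and therefore $tF$, has oscillation $O(\delta^{1/2})$ on $q$. A constant $P$ now gives the claim. ∎

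### 4.3 The upper bound

*Proof of (4).* Suppose that $F_0$ takes values in a subspace of dimension $D$. Best approximation in the Hilbert–Schmidt norm gives $\sum_{i>D}\lambda_i\le\int\|F-F_0\|^2d\mu$. Therefore
$$\sum_i\min(1,\lambda_i/\varepsilon)\le D+\varepsilon^{-1}\int\|F-F_0\|^2\,d\mu. \tag{10}$$

In the rectifying case, start from the cubes of level zero. In the saturating case, start from the finitely many cells with $w^{(1)}(Q)>\varepsilon$, and put $F_0=0$ on the other cells. By Lemma 9, each of these other cells contributes at most $Cw^{(1)}(Q)$ to the integral in (10).

Repeatedly split every cube with $E(q)>\varepsilon$ into its $2^d$ children. The process stops, because $E(q)\le Cw^{(1)}(q)$ and these numbers are summable over the subcubes of the starting cubes. On each final cube, take $F_0=P/t$ with error at most $2\varepsilon$. Each final cube then contributes $O(1)$ to the right side of (10).

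The number of final cubes is at most the number of starting cubes plus $2^d$ times the number of split cubes. Proposition 11 thus gives
$$\sum_i\min(1,\lambda_i/\varepsilon)\le C+C\sum_w\min(1,w/\varepsilon),$$
where $w$ runs over the weights defined with $m$ in place of $s$. For $s<\infty$, taking $m=s$ proves (4).

For $s=\infty$, take $m$ with $d/(d+2m-1)\le\eta$. Let $Q$ be a cell and $v=w^{(1)}(Q)/\varepsilon$. By (3), the subcubes of $Q$ contribute at most
$$C\sum_{h=1,\frac12,\frac14,\dots}\min(h^{-d},vh^{2m-1})\le C\min\big(v,v^{d/(d+2m-1)}\big), \tag{11}$$
which is at most $C\Phi(v)$. ∎

### 4.4 Hermite coefficients

Let $\varphi$ be the standard normal density. For $R\ge1$, let $c_n(R)$ be the coefficients of $f=\phi(R\,\cdot)$ in the orthonormal Hermite basis of $L^2(\varphi)$.

**Lemma 12.**

- (a) For finite $1\le m\le s$ and $n\ge m$, we have $c_n(R)^2\le CR^{2m-2}n^{-m-1/2}$.
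- (b) There is an integer $J\ge1$ with the following property. If a cube $q$ of side $\delta$ carries the weight $w^{(m)}(q)$ in (W1)–(W3), and $R=\langle x\rangle$ with $x\in q$, then
$$\sum_{4^{-J}\delta^{-2}\le n<4^J\delta^{-2}}c_n(R)^2\ge c\,\delta^{2m-1}R^{2m-2}.$$

*Proof.* (a) We have $c_n=(-1)^n(n!)^{-1/2}\int f\varphi^{(n)}$. The distribution $f^{(m)}$ is a measure of total variation $CR^{m-1}$. By Fourier inversion and Stirling's formula,
$$\|\varphi^{(k)}\|_\infty\le\frac1{2\pi}\int|\xi|^ke^{-\xi^2/2}\,d\xi\le C\sqrt{k!}\,(k+1)^{-1/4}.$$
Integrating by parts $m$ times gives the claim.

(b) Put $A=\delta^{2m-1}R^{2m-2}$. For an interval $I$, let $\Lambda(I)$ be the squared distance in $L^2(I,dy)$ from $f$ to the polynomials of degree below $m$. We first find $I\subset[-C,C]$ with $|I|\le C\delta$ and $\Lambda(I)\ge cA$.

In case (W2), $\delta R\le\sqrt{d+1}$. At a suitable kink,
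$$\phi(y_*+y)=P(y)+\alpha\,y^{s-1}\mathbf 1_{y>0}+O(|y|^s),\qquad \deg P<s,\quad\alpha\ne0.$$
By scaling, the squared distance from $\phi$ to the polynomials of degree below $s$ on $[y_*-v,y_*+v]$ is at least $cv^{2s-1}$ for all small $v$. Take $v=c_0\delta R$ with $c_0$ small, and $I=\{y:|Ry-y_*|\le v\}$. Then $\Lambda(I)\ge cR^{-1}v^{2s-1}\ge cA$.

In cases (W1) and (W3), we have $m=1$ and $\delta R\ge1/2$. Let $\mathrm{Var}(v)$ be the variance of $\phi$ under the uniform law on $[-v,v]$. It is positive and continuous for $v\ge v_0$, for some $v_0$, and it tends to $(a_+-a_-)^2/4$. For $I=[-2v_0\delta,2v_0\delta]$, we have $\Lambda(I)=|I|\,\mathrm{Var}(2v_0\delta R)$. This is at least $c\delta$, because $\delta R$ is bounded in (W1) and $a_+\ne a_-$ in (W3).

Now split the Hermite series as $f=f_{\rm lo}+f_{\rm mid}+f_{\rm hi}$, where $f_{\rm mid}$ contains the degrees in the statement. For $4^J\ge m$, part (a) gives, in $L^2(\varphi)$,
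$$\|f_{\rm hi}\|^2\le C2^{-J}A,\qquad \delta^{2m}\|f_{\rm lo}^{(m)}\|^2\le\delta^{2m}\sum_{m\le n<4^{-J}\delta^{-2}}n^mc_n^2\le C2^{-J}A.$$
By Taylor's formula, $f_{\rm lo}$ is within $C\delta^m\|f^{(m)}_{\rm lo}\|_{L^2(I)}$ of a polynomial of degree below $m$ in $L^2(I)$. Since $\varphi\ge c$ on $I$, we obtain
$$cA\le\Lambda(I)\le C\|f_{\rm mid}\|^2+C2^{-J}A.$$
The constants do not depend on $J$, so a large $J$ proves the claim. ∎

### 4.5 The lower bound

*Proof of (5).* Restricting $T$ to a chart can only decrease its eigenvalues. It therefore suffices to treat the weights in one chart.

Put $\hat x=\tilde x/\langle x\rangle$ and $\alpha(x)=\langle x\rangle\prod_{l=2}^L\mathbb E\phi(g_l(x))$. By Lemma 9, $\alpha(x)\asymp\langle x\rangle$. Take $j_0$ such that $4^{j_0-J}\ge m$ for the exponents $m$ occurring in the weights. For $j\ge j_0$, define the positive semi-definite kernel
$$\Gamma_j(x,x')=\alpha(x)\alpha(x')\sum_{4^{j-J}\le n<4^{j-J+1}}c_n(\langle x\rangle)\,c_n(\langle x'\rangle)\,(\hat x\cdot\hat x')^{n+1}.$$
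We have $\dot\Sigma_l\succeq\mathbb E\phi(g_l)\otimes\mathbb E\phi(g_l)$, and Mehler's formula gives
$$\dot\Sigma_1(x,x')=\sum_nc_n(\langle x\rangle)c_n(\langle x'\rangle)(\hat x\cdot\hat x')^n.$$
Applying the Schur product theorem to the term $r=0$ of (1), we obtain $K\succeq\sum_{j\ge j_0}\Gamma_j$.

Let $T_j$ be the integral operator of $\Gamma_j$ on the chart. For a cube $q$ of level $j$, put $b(q)=\int_q\Gamma_j(x,x)\,d\mu$. Within a chart, Lagrange's identity gives $1-(\hat x\cdot\hat x')^2\ge\|z-z'\|^2/(d+1)^2$. Hence
$$|\Gamma_j(x,x')|\le\Gamma_j(x,x)^{1/2}\,\Gamma_j(x',x')^{1/2}\,e^{-c4^j\|z-z'\|^2}.$$
By the Cauchy–Schwarz inequality and the Schur test, with sums over the cubes of level $j$,
$$\langle T_jf,f\rangle\le\sum_{q,q'}e^{-c4^j\operatorname{dist}(q,q')^2}\sqrt{b(q)b(q')}\,\|f\mathbf 1_q\|\,\|f\mathbf 1_{q'}\|\le C\sum_qb(q)\|f\mathbf 1_q\|^2.$$
Let $q_k(x)$ be the cube of level $k$ containing $x$. It follows that $S_j=\sum_{k\ge j}T_k$ is dominated by the operator of multiplication by the bounded function
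$$B_j(x)=C\sum_{k\ge j}b(q_k(x)).$$

For trace-class operators $A\succeq A'\succeq0$, differentiation along the segment between them gives
$$\log\det(I+A)-\log\det(I+A')\ge\operatorname{tr}\big[(A-A')(I+A)^{-1}\big].$$
Apply this to $S_j/\varepsilon$ and $S_{j+1}/\varepsilon$, and sum over $j$. Since inversion reverses the operator order,
$$\sum_i\log(1+\lambda_i/\varepsilon)\ge\sum_{j\ge j_0}\operatorname{tr}\big[T_j(\varepsilon+S_j)^{-1}\big]\ge\sum_{j\ge j_0}\int\frac{\Gamma_j(x,x)}{\varepsilon+B_j(x)}\,d\mu. \tag{12}$$

Now let $q$ be a cube of level $j\ge j_0$ carrying the weight $w=w^{(m)}(q)$. Lemma 12(a) gives $\Gamma_k(x,x)\le C2^{-k(2m-1)}\langle x\rangle^{2m}$. Summing a geometric series, we get $B_k\le B_j\le Cw$ on $q$ for all $k\ge j$. By Lemma 12(b),
$$\sum_{k=j}^{j+2J-1}\int_q\frac{\Gamma_k(x,x)}{\varepsilon+B_k(x)}\,d\mu\ge\frac{cw}{\varepsilon+Cw}\ge c\min(1,w/\varepsilon).$$
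Sum this over $q$. Cubes of one level are disjoint, and each $k$ is used by at most $2J$ levels. The total is therefore at most $2J$ times the right side of (12). The cubes of level below $j_0$ account for the additive constant in (5). ∎

### 4.6 The main result

*Proof of Theorem 3.* Take $\eta<1/\beta$ and $\psi(\varepsilon)=\varepsilon^{-1/\beta}\log^{p/\beta}(e+1/\varepsilon)$. For a sequence $a$ decreasing to zero, let $N_a(\varepsilon)=\#\{i:a_i>\varepsilon\}$. Then $a_i=O(r_i)$ is equivalent to $N_a\le C\psi$. Likewise, $a_i\asymp r_i$ is equivalent to $N_a\asymp\psi$ near zero.

Let $(a,a')$ be either $(\lambda,w)$ or $(w,\lambda)$. Since $\log(1+v)\le C\Phi(v)$, Theorem 2 gives
$$N_{a'}(\varepsilon)\le C+C\int_0^\infty N_a(\varepsilon v)\,\Phi'(v)\,dv. \tag{13}$$
We have $\psi(\varepsilon v)/\psi(\varepsilon)\le v^{-1/\beta}(1+|\log v|)^{|p|/\beta}$. The right side is integrable against $\Phi'$, because $\eta<1/\beta<1$. Thus $N_a\le C\psi$ implies $N_{a'}\le C\psi$, which is the first equivalence.

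Suppose in addition that $N_a\ge c\psi$ near zero. Use (13) with $a$ and $a'$ exchanged, and bound the integral outside $[1/M,M]$ using $N_{a'}\le C\psi$. For a large fixed $M$,
$$c\psi(\varepsilon)\le C+\tfrac c2\psi(\varepsilon)+C\,\Phi(M)\,N_{a'}(\varepsilon/M).$$
Hence $N_{a'}\ge c'\psi$ near zero. ∎

## 5 Conclusion

We have characterized the input distributions under which the NTK of a common activation has a given power-law spectrum. Two mechanisms compete: the kinks of the activation, which act in dimension $d$, and the tail of the inputs, which acts on the sphere at infinity. Depth affects neither exponent.

Our results concern the infinite-width kernel and do not identify the leading constants. For smooth activations and Gaussian inputs, they show only that the decay is faster than every power. The exact rate in that case, and the width needed to observe the tail-driven rate, remain open here.

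## Appendix A. Omitted proofs

Below, $N(\varepsilon)$ is the number of weights above $\varepsilon$, and $\ell,h\le1$ run over powers of $2$.

**Proof of Theorem 5.** Put $\gamma=d/(d+2s-1)$. If $s=\infty$, then $\gamma=0$ and only $h=1$ occurs, with all its powers read as $1$.

There are $O(\ell^{1-d}h^{-d})$ cubes of side $h\ell$ in cells of side $\ell$. By (3), their total weight is $O(\ell^{\tau-1}h^{2s-1})$. In the rectifying case, the tail cubes of side $\ell$ satisfy the same two bounds with $h=1$. For the total weight, this follows by integrating the tail bound if $\tau>2$, and from (2) if $\tau\le2$.

With $v_\ell=\ell^{d+\tau-2}/\varepsilon$, Markov's inequality and (11) give
$$N(\varepsilon)\le C\sum_\ell\ell^{1-d}\min(v_\ell,v_\ell^\gamma).$$
Let $\ell_*=\varepsilon^{1/(d+\tau-2)}$. Since $\tau>1$, the terms with $\ell<\ell_*$ sum to $O(\ell_*^{1-d})$. The remaining terms sum to
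$$\varepsilon^{-\gamma}\sum_{\ell\ge\ell_*}\ell^{\gamma(d+\tau-2)-(d-1)}, \tag{14}$$
whose last term has order $\ell_*^{1-d}$. The exponent of $\ell$ has the sign of $\tau-\tau_*$. So (14) has order $\ell_*^{1-d}$, $\varepsilon^{-\gamma}\log(1/\varepsilon)$ and $\varepsilon^{-\gamma}$ in the three cases. This means $w_i=O(r_i)$.

In case (a), the truncated cone contains a tail cube, on which $d\mu\ge ct^{\tau-1}dz$. For every small $\ell$ and every $h$, it contains at least $c\ell^{1-d}h^{-d}$ cubes of side $h\ell$, lying in cells of side $\ell$, with weight at least $c\ell^{d+\tau-2}h^{d+2s-1}$. Counting those above $\varepsilon$ bounds $N(\varepsilon)$ below by a multiple of (14) restricted to $C\ell_*\le\ell\le c$. The restricted sum has the same order.

In case (b), $d\mu\ge c\,dx$ on a set of positive Lebesgue measure in some cell. For every $h$, a fixed fraction of the subcubes of relative side $h$ then have mass at least $ch^d$. Thus $N(\varepsilon)\ge c\varepsilon^{-\gamma}$.

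Theorem 3 completes the proof. ∎

**Proof of Proposition 7.** (a) In an outer chart,
$$d\mu\asymp t^{\tau-1}dt\prod_{k<d}t^{-1}\langle u_k/t\rangle^{-\tau-1}du_k.$$
Consider a dyadic interval of length $\ell$ at distance $(n-1)\ell$ from zero. The integral of $t^{-1}\langle u/t\rangle^{-\tau-1}$ over it is $O(n^{-\tau-1})$ for $t\le2\ell$, and it has exactly this order for $\ell\le t\le2\ell$. The cells of side $\ell$ therefore have weights of order
$$\ell^{\tau-1}\prod_{k<d}n_k^{-\tau-1},\qquad1\le n_k\le1/\ell,$$
each index occurring a bounded number of times. In the rectifying case $\tau>2$, and the tail cubes obey the same upper bound.

Put $D=d\tau+d-2$ and $\ell_*=\varepsilon^{1/D}$. Every cell of side $\ell$ has weight at least $c\ell^D$, so $N(\varepsilon)\ge c\ell_*^{1-d}$. Conversely, the sides $\ell\ge\ell_*$ contribute $O(\ell_*^{1-d})$ weights. Since $\tau>1$, we can choose $\vartheta$ with $(d-1)/D<\vartheta<1/(\tau+1)$. The remaining sides contribute at most
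$$\sum(w/\varepsilon)^\vartheta\le C\varepsilon^{-\vartheta}\sum_{\ell<\ell_*}\ell^{\vartheta D-(d-1)}\le C\ell_*^{1-d}.$$
Hence $w_i\asymp i^{-D/(d-1)}$.

(b) At most $C\ell^{-a}$ cells and tail cubes of side $\ell$ have positive mass, and each of their weights is at most $C\ell^{\tau-1+a}$. The cells of side $\ell\le1/2$ have total weight of order $\ell^{\tau-1}$. So at least $c\ell^{-a}$ of them have weight at least $c\ell^{\tau-1+a}$. Hence $w_i\asymp i^{-(\tau-1+a)/a}$.

In both cases, apply Theorem 3. ∎

**Proof of Proposition 8.** (a) Let $D=\lfloor cn^{1/(r\beta+1)}\rfloor$ with $c$ small. The functions $n^{-1/2}\sum_{i\le D}\pm e_i$ belong to $\mathcal B_r$. Given $X$, changing the $i$-th sign gives Kullback–Leibler divergence $2n^{-1}\sum_ke_i(x_k)^2$, whose mean is $2$. With probability at least $1/2$, the average of these divergences is at most $4$, so half of them are at most $8$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2), applied to these coordinates, gives $\mathcal R(\hat f)\ge cD/n$.

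(b) Let $\varepsilon=n^{-\beta/(r\beta+1)}$. On $\mathcal H$, let $\mathsf C=\mathbb E\,K_x\otimes K_x$, and let $\hat{\mathsf C}$ be its empirical version. Take $\rho\asymp\varepsilon^{-1/(\tau-\kappa)}$ such that $\int_{\|x\|>\rho}K(x,x)\,d\mu\le\varepsilon$. Let $\mathsf C'$ and $\hat{\mathsf C}'$ be the same operators with the factor $\mathbf 1_{\|x\|\le\rho}$ inserted.

We use the following consequence of the operator Bernstein inequality (Fischer and Steinwart, 2020, Theorem 27). Consider $n$ i.i.d. positive operators of trace at most $B$, where $B\ge2$, whose mean has norm in $[1/2,1]$. If $B\log B=o(n)$, then the norm distance between their average and their mean tends to zero in probability.

This applies to $(\mathsf C'+\varepsilon)^{-1/2}\hat{\mathsf C}'(\mathsf C'+\varepsilon)^{-1/2}$. Indeed, $B=C\rho^\kappa/\varepsilon\asymp\varepsilon^{-\tau/(\tau-\kappa)}$, while $n=\varepsilon^{-r-1/\beta}$. So, with probability tending to one,
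$$\hat{\mathsf C}+\varepsilon\succeq\hat{\mathsf C}'+\varepsilon\succeq\tfrac12(\mathsf C'+\varepsilon)\succeq\tfrac14(\mathsf C+\varepsilon). \tag{15}$$

Write $f^*=\mathsf C^{(r-1)/2}g$ with $\|g\|_{\mathcal H}\le1$. By (15), the $L^2(\mu)$ norm of the bias at time $1/\varepsilon$ is
$$\|\mathsf C^{1/2}e^{-\hat{\mathsf C}/\varepsilon}f^*\|_{\mathcal H}\le4\,\|(\hat{\mathsf C}+\varepsilon)e^{-\hat{\mathsf C}/\varepsilon}\|\,\|(\mathsf C+\varepsilon)^{-1/2}\mathsf C^{(r-1)/2}\|\le4\varepsilon^{r/2}.$$
The variance is $n^{-1}\operatorname{tr}[\mathsf C\,G(\hat{\mathsf C})]$, where $G(v)=(1-e^{-v/\varepsilon})^2/v\le2/(v+\varepsilon)$. By (15), it is at most
$$\frac8n\sum_i\frac{\lambda_i}{\lambda_i+\varepsilon}\le\frac{C\varepsilon^{-1/\beta}}{n}=C\varepsilon^r.$$
Adding the squared bias and the variance proves the claim. ∎

## References

- A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
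- M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 73, 1967.
- A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.
- S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 21, 2020.
- D. Holzmüller and M. Schölpple. Beyond ReLU: How activations affect neural kernels and random wide networks. *AISTATS*, 2026. arXiv:2506.22429.
- A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- M. Kesseböhmer and A. Niemann. Spectral dimensions of Krein–Feller operators in higher dimensions. arXiv:2202.05247, 2022.
- Y. Li, Z. Yu, G. Chen, and Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. *JMLR*, 25, 2024. arXiv:2305.02657.
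- M. Lifshits, W. Linde, and Z. Shi. Small deviations of Gaussian random fields in $L_q$-spaces. arXiv:math/0605417, 2006.
- D. H. Luecking. Trace ideal criteria for Toeplitz operators. *J. Funct. Anal.*, 73, 1987.
- E. Paquette, K. L. Xiao, and Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578, 2026.
- R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139, 2026.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- M. Velikanov and D. Yarotsky. Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507, 2021.
- A. Wortsman and B. Loureiro. Kernel ridge regression under power-law data: Spectrum and generalization. arXiv:2510.04780, 2025.
- L. Wu and J. Long. A spectral-based analysis of the separation between two-layer neural networks and linear methods. *JMLR*, 23, 2022.
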